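# Optimal Mixing of the 2×2 Heat-Bath Chain on Contingency Tables with a Constant Number of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cryan, Dyer, Goldberg, Jerrum and Martin [10] proved that, for fixed $m$, the $2\times2$ heat-bath chain on $m\times n$ contingency tables mixes in time polynomial in $n$ and in the logarithm of the table sum. The degree of their polynomial is at least $68m^4$. We show that, for fixed $m$, the chain is within variation distance $\epsilon$ of uniform after $O(n^2\log(n/\epsilon))$ steps, for all row and column sums and from every starting table. The bound does not involve the table sum, and for suitable margins it is attained up to a constant factor. The constant depends on $m$ and is not made explicit. We first prove an entropy inequality for a chain that resamples two whole rows, and then transfer it to the $2\times2$ chain. A coupling argument removes the remaining dependence on the table sum.

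## 1 Introduction

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be vectors of positive integers with a common total $N$. A *contingency table* with these margins is an $m\times n$ matrix of non-negative integers whose row sums are $r$ and whose column sums are $c$. Uniformly random tables are used in significance testing; see Diaconis and Gangolli [11].

A natural way to generate one is to run the chain $\mathcal M_{2\times2}$ of Dyer and Greenhill [13], which repeatedly picks a $2\times2$ submatrix and resamples it uniformly, keeping its margins. We determine the worst-case order of its mixing time $\tau(\epsilon)$ for every fixed number of rows.

**Theorem 1** *For every $m\ge2$ there are constants $C_m,\gamma_m>0$ such that the following hold for all $n\ge2$ and $0<\epsilon\le1/4$.*

*(i) For all margins $r,c$, the chain $\mathcal M_{2\times2}$ has $\tau(\epsilon)\le C_m\,n^2\log(n/\epsilon)$.*

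*(ii) For some margins $r,c$, it has $\tau(\epsilon)\ge\gamma_m\,n^2\log(n/\epsilon)$.*

One step of the proof argues by contradiction along a sequence of instances. We therefore get no explicit value for $C_m$, and we claim nothing when $m$ grows with $n$.

We next compare Theorem 1 with earlier work. For two rows, Dyer and Greenhill [13] obtained $\tau(\epsilon)=O(n^2\log(N/\epsilon))$ by path coupling. Cryan, Dyer, Goldberg, Jerrum and Martin [10] treated every fixed $m$, using multicommodity flows and the balanced permutations of Morris and Sinclair [19]. Their bound grows with $\log N$, and its exponent of $n$ is at least $68m^4$ (see Greenhill [16]). Theorem 1 lowers that exponent to 2 and removes $N$.

Other samplers are known. Dyer, Kannan and Mount [14] handled large margins by rounding points of a polytope, and Dyer [12] handled a fixed number of rows by dynamic programming. A recent preprint of OpenAI [20] gives an exact sampler with expected polynomial running time for arbitrary dimensions and margins. The matroid intersection algorithm of Chen and Liu [9] also has applications to counting tables. Our concern is different, namely the true convergence rate of the natural chain. For 0-1 matrices, which form a different state space, Fu, Qin and Wang [15] proved rapid mixing of the swap chain for all margins. They also pass through a chain that resamples two rows, but they analyse it by other methods.

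Our proof compares a uniform table with a matrix whose columns are independent and whose rows carry exponential weights. Such weights are standard for tables [3], and comparison with a product measure is standard for conservative spin systems (see, for instance, [2]). The main observation is that if each row is resampled only together with the largest row, then each of these $m-1$ updates can choose its own weight. We repair row sums using reserved columns, as is done in [10], but we give each row a separate reserve.

Section 4 analyses the row-pair chain. We prove an entropy inequality with an additive error, or *defect*, and then remove the defect by showing that nearly invariant functions are nearly constant. This two-stage plan is borrowed from the theory of logarithmic Sobolev inequalities (Rothaus [21], Aida [1]). Section 5 deduces Theorem 1.

## 2 Definitions

Write $\Omega$ for the set of tables with margins $r,c$, and $\mu$ for the uniform distribution on it. A *window* is the set of four cells in two rows and two columns. There are $L=\binom m2\binom n2$ windows. A step of $\mathcal M_{2\times2}$ does nothing with probability $1/2$. Otherwise it picks a uniformly random window and resamples it from $\mu$ conditioned on all other entries. The mixing time $\tau(\epsilon)$ is the least $t$ such that, from every start, the law after $t$ steps is within variation distance $\epsilon$ of $\mu$.

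For a set $B$ of cells, let $E_B$ be conditional expectation under $\mu$ given the entries outside $B$. Put
$$\operatorname{Var}_Bf=\mathbb E_\mu(f-E_Bf)^2,\qquad \operatorname{Ent}_Bf=\mathbb E_\mu[f\log(f/E_Bf)],$$
the latter for $f\ge0$. We omit $B$ when it contains all cells. The subscript $w$ denotes a window, and $ab$ denotes rows $a$ and $b$. A *density* is a function $f\ge0$ of mean 1.

We order the table so that $r_m$ is the largest row sum and $c_1\ge\dots\ge c_n$, and we set $d=m-1$. Row $a$ of $X$ is $X_a$, and $|x|$ is the sum of the entries of a vector $x$. For a set $U$ of columns, $X^U$ is the corresponding submatrix and $X_{a,U}$ is its row $a$. For $a\le d$, let $X_{-a}$ consist of the rows in $[d]\setminus\{a\}$. It determines the vector of *capacities* $S_a=X_a+X_m$.

The letters $C$ and $\gamma$ denote large and small positive constants. They depend only on $m$ and may change from line to line.

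## 3 Background

We use the result of [10] only for tables of bounded dimensions. The form below is the one recorded in [16, Section 2.3].

**Theorem 2 (Cryan et al. [10])** *The spectral gap of $\mathcal M_{2\times2}$ is at least $n^{-\phi(m)}$, where $\phi$ depends only on $m$. In particular $\operatorname{Var}f\le C(m,n)\sum_w\operatorname{Var}_wf$, with $C(m,n)$ independent of the margins.*

The next result is the case $\ell_i=1$ of [7, Theorem 2]. Here $W_\infty$ is the least $\rho$ for which two laws can be coupled at distance at most $\rho$ almost surely.

**Theorem 3 (Caputo and Salez [7])** *Let $E_1,\dots,E_M$ be conditional expectation operators on a finite probability space with a metric $\operatorname{dist}$. Suppose that, for all $x,y$, each of the numbers $W_\infty(E_i(x,\cdot),E_i(y,\cdot))$ is at most $\operatorname{dist}(x,y)$, and their sum is at most $(M-1)\operatorname{dist}(x,y)$. Then $\operatorname{Ent}f\le\sum_i\operatorname{Ent}_if$ for all $f\ge0$.*

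Let $D(\nu\|p)$ denote relative entropy and $H$ Shannon entropy. When $\nu$ and $p$ are understood, we write
$$D(Y\mid Z)=\mathbb E_\nu\log\frac{\nu(Y\mid Z)}{p(Y\mid Z)}.$$
This quantity is non-negative and obeys the chain rule. We also use the following standard facts.

* **(E1)** If $p(Y\mid Z,Z')=p(Y\mid Z)$, then $D(Y\mid Z)\le D(Y\mid Z,Z')$.
* **(E2)** $\mathbb E_\nu g\le D(\nu\|p)+\log\mathbb E_pe^g$. In particular, $\nu(F)\log(1/p(F))\le D(\nu\|p)+\log2$.
* **(E3)** $\operatorname{Var}_B\sqrt f\le\operatorname{Ent}_Bf$. Also, an inequality $\operatorname{Ent}f\le C\sum_B\operatorname{Ent}_Bf$ for all densities implies the same inequality for variances.

Log-concave sequences without internal zeros are closed under products and convolutions. We need three more facts about them.

* **(L1)** Let $V$ be a log-concave integer variable and $s^2=1+\operatorname{Var}V$. Then $\max_u\Pr(V=u)$ lies between $\gamma/s$ and $C/s$ [5]. Hence a mode lies within $Cs$ of the mean, and the probability halves within $Cs$ of that mode. By log-concavity, $\Pr(V=u)\le(C/s)e^{-\gamma_1|u-\mathbb EV|/s}$ for an absolute constant $\gamma_1>0$.
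* **(L2)** If log-concave integer variables have variances tending to infinity and satisfy the central limit theorem, then they satisfy the local central limit theorem, uniformly in $u$ [4].
* **(L3)** Independent log-concave variables conditioned on their sum are negatively associated [17].

## 4 Analysis of the row-pair chain

The *row-pair chain* picks two rows uniformly at random and resamples them given the others. The aim of this section is the following inequality for it.

**Theorem 4** *For all $n$, all margins and all densities $f$,*
$$\operatorname{Ent}f\le C\sum_{a<b}\operatorname{Ent}_{ab}f .$$

This is trivial for $m=2$. We assume that $m\ge3$ and that the theorem holds for $m-1$ rows.

Subsection 4.1 explains how a defect can be removed. Subsection 4.2 introduces the product measures, and Subsection 4.3 uses them to prove the inequality with a defect. Subsection 4.4 treats nearly invariant functions, and Subsection 4.5 combines the pieces.

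### 4.1 Removing a defect

Part (ii) of the following lemma is an analogue of Rothaus's lemma [21]. Inequality (1) comes from the duality of Carlen and Cordero-Erausquin [8].

**Lemma 5** *Let $E_1,\dots,E_d$, with $d\ge2$, be conditional expectations on a finite probability space. Suppose that $A\ge1$ and $\operatorname{Ent}f\le A(1+\sum_a\operatorname{Ent}_af)$ for all densities $f$. Then there are $\delta,A'>0$, depending only on $A$ and $d$, such that*

*(i) $\sum_a\operatorname{Var}_a1_F\ge\Pr(F)/4$ whenever $\Pr(F)\le\delta$;*

*(ii) $\operatorname{Ent}f\le A'(\sum_a\operatorname{Ent}_af+\operatorname{Var}\sqrt f)$ for all densities $f$.*

**Proof:** Put $\theta=A/(Ad-1)$, so that $1/d<\theta\le1$. Since $\operatorname{Ent}_af=\operatorname{Ent}f-\operatorname{Ent}E_af$, the hypothesis gives $\theta\sum_a\operatorname{Ent}E_af\le\operatorname{Ent}f+1$. It follows that, for non-negative functions $u_a=E_au_a$,
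$$\mathbb E\prod_au_a^\theta\le e\prod_a(\mathbb Eu_a)^\theta. \tag{1}$$
To see this, take $\mathbb Eu_a=1$, call the left side $z$, and let $f=\prod_a u_a^\theta/z$. By (E2),
$$\operatorname{Ent}f+\log z=\theta\sum_a\mathbb E[E_af\cdot\log u_a]\le\theta\sum_a\operatorname{Ent}E_af,$$
so $\log z\le1$.

(i) The set $F_a=\{E_a1_F\ge1/2\}$ has probability at most $2\Pr(F)$. By (1), $\Pr(\bigcap_aF_a)\le e(2\Pr(F))^{d\theta}\le\Pr(F)/2$ if $\delta$ is small. Hence $\sum_a\operatorname{Var}_a1_F=\mathbb E[1_F\sum_a(1-E_a1_F)]\ge\Pr(F)/4$.

(ii) Let $u_a=E_af$ and $g=\prod_au_a^\theta$. By (E2), $\mathbb E[f\log(f/g)]\ge1-\mathbb Eg$. This rearranges to
$$(d\theta-1)\operatorname{Ent}f\le\theta\sum_a\operatorname{Ent}_af+\mathbb Eg-1.$$
Let $h=\mathbb E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f\le2$. It suffices to show that $\mathbb Eg-1\le O(h)$.

By concavity, $\mathbb E(\sqrt{u_a}-1)^2\le h$. Write $u_a^\theta=1+y_a+z_a$, where $y_a$ is supported on $\{u_a\le4\}$ and $z_a$ on $\{u_a>4\}$. Then $|y_a|\le3$ and $\mathbb Ey_a^2\le9h$. Also $0\le z_a\le w_a^\theta$, where $w_a=u_a1_{\{u_a>4\}}$ has mean at most $4h$.

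Now expand the product $g$. The linear terms have $\mathbb E(y_a+z_a)\le0$, by concavity. A product of two or more $y$'s has mean $O(h)$. A term whose $z$ factors are indexed by $Q\ne\emptyset$ has mean at most $3^d\,\mathbb E\prod_{a\in Q}w_a^\theta$. If $|Q|\theta\le1$, the last product is at most $\sum_aw_a$. If $|Q|\theta>1$, its mean is at most $e(4h)^{|Q|\theta}$ by (1). In both cases the term contributes $O(h)$. $\square$

### 4.2 Independent columns

For $\alpha\in[0,\infty)^d$, let $p^\alpha$ be the distribution on non-negative integer matrices with column sums $c$ that gives $X$ weight proportional to $\exp(-\sum_{a\le d}\alpha_a|X_a|)$. Its columns are independent, and $\mu=p^\alpha(\cdot\mid\Omega)$. Such a matrix is determined by its first $d$ rows. When we condition $p^\alpha$ on cells, they are always cells of those rows.

Let $\lambda(t)=1/(e^t-1)$, with $\lambda(0)=\infty$. Define
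$$\ell(t,s)=\min\{\lambda(t),s\},\qquad v(t,s)=\ell(t,s)(1+\ell(t,s)),\qquad \sigma_U(t;y)^2=1+\sum_{j\in U}v(t,y_j).$$
We abbreviate $\sigma_U(t)=\sigma_U(t;c)$, $\sigma=\sigma_{[n]}$ and $\hat\sigma=\sigma_{[n]\setminus\{1\}}$. Note that $v(t,s')\le v(t,s)\le(s/s')^2v(t,s')$ for $1\le s'\le s$.

Split the columns $2,\dots,n$ into their residue classes $R_1,\dots,R_{2d}$ modulo $2d$. Because the $c_j$ are sorted, for every $i$ and $K$,
$$\sum_{j\ge K}v(t,c_j)\le2d\Big(v(t,c_K)+\sum_{j\in R_i,\ j>K}v(t,c_j)\Big). \tag{2}$$
In particular $\sigma_{\{1\}\cup R_i}(t)\ge\gamma\sigma(t)$.

We shall use the *halving map* $x\mapsto\lfloor x/2\rfloor$ on vectors with at most $d$ coordinates. It is at most $2^d$-to-one and does not decrease $e^{-\alpha\cdot x}$.

**Lemma 6** *Condition $p^\alpha$ on any set of cells other than $(a,j)$. Let $s$ be $c_j$ minus the fixed entries of column $j$, and let $\ell=\ell(\alpha_a,s)$. Then $X_{aj}$ is log-concave, $\mathbb EX_{aj}^k\le C\ell(1+\ell)^{k-1}$ for $k=1,2,3$, and $\operatorname{Var}X_{aj}\ge\gamma\,v(\alpha_a,s)$.*

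**Proof:** The probability of $x\in[0,s]$ is proportional to $e^{-\alpha_ax}h(s-x)$. Here $h(y)$ is the total weight of the fillings, with sum at most $y$, of the other free cells of the column in rows $1,\dots,d$. The function $h$ is log-concave and non-decreasing. So $X_{aj}$ is log-concave, is at most $s$, and is stochastically below a geometric variable of mean $\lambda(\alpha_a)$. This gives the moment bounds.

For the variance, let $s\ge1$. The normalizing sum is at most $(1+\ell)h(s)$, and halving gives $h(\lfloor s/2\rfloor)\ge2^{-d}h(s)$. If $\lambda(\alpha_a)\ge1$, every value up to $\lceil\ell/2\rceil$ therefore has probability at least $\gamma/\ell$. Otherwise the values 0 and 1 have probabilities at least $\gamma$ and $\gamma\ell$. $\square$

Here $X_{mj}\le s\le c_j$. Lemma 6 and (L1) thus show that, for any collection $Z$ of cells disjoint from $X_{a,U}$, and any $X$ consistent with the values of $Z$,
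$$\frac{\gamma}{\sigma_U(\alpha_a)}\le\max_up^\alpha\big(|X_{a,U}|=u\mid Z\big)\le\frac{C}{\sigma_U(\alpha_a;X_m)}. \tag{3}$$

**Lemma 7** *Let $U$ be a set of columns. For any law of $X^U$, and relative to $p^\alpha$,*
$$D(X^U)\le C\sum_{a\le d}D(X_{a,U}\mid X_{-a,U}).$$

**Proof:** Consider first one column $x$, with sum $c$ and reference law $p$. Put $s_a=x_a+x_m$ and $z_a(s)=\sum_{k=0}^se^{-\alpha_ak}$. The normalizing constant of $p$ is at most $\prod_az_a(c)$, and $z_a(s_a)/z_a(c)\ge(s_a+1)/(c+1)$. Hence
$$p(x)\ge\Big(\frac{x_m+1}{c+1}\Big)^d\prod_ap(x_a\mid x_{-a}). \tag{4}$$
Since $H(x)\ge\sum_aH(x_a\mid x_{-a})$, we obtain
$$D(x)\le\sum_aD(x_a\mid x_{-a})+d\,\mathbb E\log\frac{c+1}{x_m+1}.$$
Now $\frac{c+1}{x_m+1}\le\prod_a\frac{s_a+1}{x_m+1}$. Under $p(\cdot\mid x_{-a})$ the probabilities of $x_m$ are non-decreasing on $[0,s_a]$, so $\sqrt{(s_a+1)/(x_m+1)}$ has mean at most 2. By (E2), the hypothesis of Lemma 5 holds with $A=C$.

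Next let $k=\lfloor c/d\rfloor$. Resampling $x_a$ gives a value at most $k$ with probability at least $1/d$. Given that this happens throughout two consecutive sweeps over $a=1,\dots,d$, the law of the result does not depend on the start. So $2d$ steps of the chain that resamples a random coordinate dominate $d^{-4d}$ times a fixed law, and that chain has spectral gap at least $\gamma$. Lemma 5(ii) and (E3) now give the claim for one column.

The general case is the usual tensorization argument (compare [6]). Let $X^{<j}$ denote the columns of $U$ before $j$. By the chain rule, the one-column case and (E1),
$$D(X^U)\le C\sum_{j\in U}\sum_aD(X_{aj}\mid X_{-a,j},X^{<j})\le C\sum_a\sum_{j\in U}D(X_{aj}\mid X_{-a,U},X^{<j}).$$
The last inner sum is $D(X_{a,U}\mid X_{-a,U})$. $\square$

For a law $\nu=f\mu$ on $\Omega$, set
$$\mathcal E(\nu)=1+\sum_{a\le d}\operatorname{Ent}_{am}f.$$
Thus $\mathcal E(\mu)=1$. The next lemma bounds the gap between the two sides of (3).

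**Lemma 8** *For every law $\nu$ on $\Omega$, every $U$ and every $t\ge0$,*
$$\mathbb E_\nu\log\frac{\sigma_U(t)}{\sigma_U(t;X_m)}\le C\mathcal E(\nu).$$

**Proof:** Take a uniform two-row table and a column with sum $s$. Let $x$ be the entry of that column in a row of largest sum. The number of ways to fill the rest of that row is a symmetric unimodal function of its total. So the probabilities of $x$ are the restriction to $[0,s]$ of a function that is symmetric and unimodal about a point at least $s/2$. Therefore
$$\Pr(x=k)\le\Pr(x=k')\qquad\text{whenever }0\le k\le k'\le s-k. \tag{5}$$
In particular $\Pr(x=k)\le1/(s-2k+1)$ for $k\le s/2$.

Since $c_j\le d\max_aS_{aj}$, the ratio in the lemma is at most $C\prod_a\sigma_U(t;S_a)/\sigma_U(t;X_m)$. By (E2), applied conditionally on $X_{-a}$, it suffices to show that a fixed positive power of the $a$th factor has bounded mean under $\mu(\cdot\mid X_{-a})$.

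Discard the columns with $S_{aj}=0$, and let $k$ columns of $U$ remain. Put $Y_j=\max\{X_{mj},1\}$. By (5), $\mathbb E\sqrt{S_{aj}/Y_j}\le C$. The ratio $\sigma_U(t;Y)^2/\sigma_U(t;S_a)^2$ is at least a fixed weighted average of 1 and the numbers $(Y_j/S_{aj})^2$. So Jensen's inequality gives
$$\mathbb E\big(\sigma_U(t;S_a)/\sigma_U(t;Y)\big)^{1/2}\le C.$$

Let $Q$ count the $j\in U$ with $X_{mj}\ge1$. Since $v(t,1)\le2$,
$$\sigma_U(t;Y)^2/\sigma_U(t;X_m)^2\le1+2k/(1+Q).$$
By (5) we have $\mathbb EQ\ge k/2$, and by (L3) we have $\operatorname{Var}Q\le k/4$. Chebyshev's inequality gives $\mathbb E[k/(1+Q)]\le8$. The Cauchy–Schwarz inequality combines the two estimates. $\square$

We record two consequences. Taking $t=0$ and $U=\{j\}$ gives
$$\mathbb E_\nu\log\frac{c_j+1}{X_{mj}+1}\le C\mathcal E(\nu). \tag{6}$$
Next, let $Z$ be a collection of cells that meets row $a$ in exactly the columns outside $U$. Under $\nu$, it determines $|X_{a,U}|$. So (3) and Lemma 8 give, relative to $p^\alpha$,
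$$D(X_{a,U}\mid Z)\ge\log\sigma_U(\alpha_a)-C\mathcal E(\nu). \tag{7}$$

### 4.3 An inequality with a defect

**Proposition 9** *(i) $D(\nu\|\mu)\le C\mathcal E(\nu)$ for every law $\nu$ on $\Omega$.*

*(ii) There is an $\alpha^*$ with the following properties. For each $i$, the law of $X^{R_i}$ under $\mu$ has relative entropy at most $C$ with respect to its law under $p^{\alpha^*}$. For each $a\le d$, $\alpha_a^*\,\mathbb E_\mu X_{a1}\le C$.*

**Proof:** Define $G(\alpha)=\log p^\alpha(\Omega)+\sum_a\log\sigma(\alpha_a)$, so that
$$D(\nu\|\mu)-G(\alpha)=D(\nu\|p^\alpha)-\sum_a\log\sigma(\alpha_a). \tag{8}$$
Applying (7) to $\nu=\mu$, one row at a time, shows that $G\le C$. Choose $\alpha^*$ with $G(\alpha^*)\ge\sup G-1$.

Let $q_{a,t}(u)$ be the probability that $|X_a|=u$ under $p^\alpha(\cdot\mid X_{-a})$ when $\alpha_a=t$. It depends on $X$ only through $S_a$. The quantity
$$I_a(t)=\max_u\log\frac{q_{a,t}(u)}{q_{a,t}(r_a)}$$
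measures how badly the weight $t$ fits row $a$.

**Step 1: fixed weights.** We claim that, for all $\nu$ and $\alpha$,
$$D(\nu\|\mu)-G(\alpha)\le C\Gamma,\qquad\text{where }\Gamma=\mathcal E(\nu)+\sum_a\mathbb E_\nu I_a(\alpha_a). \tag{9}$$
All divergences in this step are of $\nu$ relative to $p^\alpha$. By the left side of (3),
$$D(X_a\mid X_{-a})=\operatorname{Ent}_{am}f-\mathbb E_\nu\log q_{a,\alpha_a}(r_a)\le\log\sigma(\alpha_a)+C\Gamma. \tag{10}$$
Suppose $U$ avoids column 1 and some class $R_i$. Expand the left side of (10) by the chain rule, and apply (7) and (2) to the complement of $U$. This leaves
$$D(X_{a,U}\mid X_{-a})\le C\Gamma. \tag{11}$$

Let $R=R_1\cup\dots\cup R_d$ and $J=R_{d+1}\cup\dots\cup R_{2d}$. Divide the first $d$ rows into three parts:
$$W=(X_{a,R\setminus R_a})_{a\le d},\qquad X^J,\qquad Y=(Y_a)_{a\le d}\ \text{ with }Y_a=X_{a,\{1\}\cup R_a}.$$
Lemma 7, (E1) and (11) give $D(W)\le D(X^R)\le C\Gamma$. In the same way,
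$$D(X^J\mid W)\le C\sum_aD(X_{a,J}\mid X_{-a},X_{a,R\setminus R_a})\le C\sum_aD(X_{a,J\cup(R\setminus R_a)}\mid X_{-a})\le C\Gamma.$$

Under $p^\alpha(\cdot\mid W,X^J)$ the $Y_a$ interact only in column 1. We apply (4) to that column, and use $H(Y\mid W,X^J)\ge\sum_aH(Y_a\mid\text{all other cells})$. This gives
$$D(Y\mid W,X^J)\le\sum_aD(Y_a\mid\text{all other cells})+d\,\mathbb E_\nu\log\frac{c_1+1}{X_{m1}+1}.$$
The $a$th summand is at most $D(X_a\mid X_{-a})$. By (10) and (6), the right side is at most $\sum_a\log\sigma(\alpha_a)+C\Gamma$. Adding the three parts and using (8) proves (9).

**Step 2: choosing the weights.** Fix $0<\eta\le1/2$. Our constants will not depend on $\eta$. For each $a$ we choose a weight $\beta_a\ge0$, as a function of $S_a$, which fits row $a$ well and has a short description.

Fix $a$ and $S_a$, and drop the subscript $a$ from $q$ and $I$. Put $t^*=\alpha^*_a$, $q=q_{t^*}$ and $\hat\sigma^*=\hat\sigma(t^*)$. Let $\mathcal N(u)$ count the integer vectors $0\le x\le S_a$ with $|x|=u$. This sequence is symmetric and log-concave, and $1\le r_a\le|S_a|/2$. The function $I$ is convex and non-negative on the real line. It vanishes exactly on the interval
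$$\Big[\log\frac{\mathcal N(r_a+1)}{\mathcal N(r_a)},\ \log\frac{\mathcal N(r_a)}{\mathcal N(r_a-1)}\Big],$$
whose right end is non-negative. Let $t_0\ge0$ be the point of this interval nearest to $t^*$.

Write $q=q'*q''$, where $q'$ comes from the odd columns and $q''$ from the even ones. If $t_0\ne t^*$, one of the ratios $q(r_a\pm1)/q(r_a)$ equals $e^{|t_0-t^*|}$. Since $q'$ is unimodal,
$$|t_0-t^*|\,q(r_a)\le\max_u|q(u+1)-q(u)|\le2\max q'\cdot\max q''.$$
Also $\max q\le\max q'$. So by (3), for a suitable $C$, the quantity
$$\Lambda_a=\log\frac{C\hat\sigma^*}{\sigma_{\rm odd}(t^*;X_m)\,\sigma_{\rm even}(t^*;X_m)\,q(r_a)}$$
satisfies
$$\hat\sigma^*|t_0-t^*|\le e^{\Lambda_a},\qquad 0\le I(t^*)\le\Lambda_a. \tag{12}$$
Let $h=\gamma_0/\hat\sigma^*$, where $\gamma_0\le1/4$ is a small constant fixed below.

*Case 1: $|t_0-t^*|\ge h$.* Let $k\ge0$ be the largest integer with $(1+\eta)^kh\le|t_0-t^*|$. Obtain $\beta_a$ by moving from $t^*$ towards $t_0$ through the distance $(1+\eta)^kh$. Then $|\beta_a-t_0|\le\eta|t^*-t_0|$, so convexity gives $I(\beta_a)\le\eta\Lambda_a$. By (12), $k\le C(1+\Lambda_a)/\eta$.

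*Case 2: $|t_0-t^*|<h$.* Let $\beta_a=t=\max\{t^*-h,0\}$, so that $t\le t_0\le t+2h$. We show that $I(t)\le C$.

First, $\hat\sigma(t)\le4\hat\sigma^*$. If $t^*\ge2h$, this holds because $\lambda(t)/\lambda(t^*)\le1+e^h\le4$. If $t^*<2h$, then $\lambda(t^*)\ge1/(4h)\ge\hat\sigma^*$. That forces $c_j<\lambda(t^*)$ for all $j\ge2$, and so $\hat\sigma(t)=\hat\sigma^*$.

Now $q_t$ is the law of $\xi+V$, where $\xi$ is the entry in column 1 and $V$ is the sum of the others. Put $\bar u=\mathbb EV$ and $s^2=1+\operatorname{Var}V$. Then $s\le C\hat\sigma^*$, with $C$ independent of $\gamma_0$. We fix $\gamma_0$ so that $2hs\le\gamma_1/2$.

Let $M=\min\{\Pr(\xi=0),1/s\}$. Since $\xi\ge0$ has its mode at 0, (L1) gives
$$q_t(u)\le CMe^{-\gamma_1(\bar u-u)_+/s}\qquad\text{for all }u. \tag{13}$$
The variable $\xi$ is a truncated geometric, so $\Pr(\xi\le s)\ge\gamma sM$. With Chebyshev's inequality for $V$, this yields some $u_1\in[\bar u-2s,\bar u+3s]$ with $q_t(u_1)\ge\gamma M$. Put $x=(\bar u-r_a)_+/s$. Since $r_a$ is a mode of $q_{t_0}$,
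$$\gamma M\le q_t(u_1)\le q_t(r_a)e^{(t_0-t)(u_1-r_a)}\le q_t(r_a)e^{\gamma_1(x+3)/2}.$$
Comparing this with (13) at $u=r_a$ gives $x\le C$. Hence $q_t(r_a)\ge\gamma M$, and (13) gives $I(t)\le C$.

In both cases, therefore,
$$I_a(\beta_a)\le C+\eta\Lambda_a. \tag{14}$$

**Step 3: paying for the choice.** Put $y=D(\nu\|\mu)-G(\alpha^*)+C_1\mathcal E(\nu)$. We claim that, for a large constant $C_1$, we have $y\ge1$ and $\mathbb E_\nu\Lambda_a\le y$ for all $a$.

The first claim holds because $G\le C$. For the second, note that $\sigma_{\rm odd}\ge\sigma/2$ and $\sigma_{\rm even}\ge\hat\sigma/2$. So Lemma 8 gives
$$\mathbb E_\nu\Lambda_a\le-\mathbb E_\nu\log q_{a,\alpha_a^*}(r_a)-\log\sigma(\alpha^*_a)+C\mathcal E(\nu).$$
Expanding $D(\nu\|p^{\alpha^*})$ row by row, with row $a$ last, and using (7) on the other rows, we get
$$D(\nu\|p^{\alpha^*})\ge\sum_{b\ne a}\log\sigma(\alpha^*_b)-C\mathcal E(\nu)-\mathbb E_\nu\log q_{a,\alpha_a^*}(r_a).$$
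With (8), these two inequalities prove the claim.

The weight $\beta_a$ is determined by the case, a sign and the integer $k$, where we put $k=0$ in Case 2. Since $H(k)\le1+\log(1+\mathbb Ek)$, the vector $\beta$ has entropy $H(\beta)\le C\log(y/\eta)$ under $\nu$.

Let $\nu_\beta$ be $\nu$ conditioned on $\beta$. By convexity, $D(\nu\|\mu)\le\mathbb ED(\nu_\beta\|\mu)$. On average, conditioning raises $\operatorname{Ent}_{am}$ by the conditional mutual information of $\beta$ and $X_a$ given $X_{-a}$, which is at most $H(\beta)$.

Apply (9) to each $\nu_\beta$ with $\alpha=\beta$, and average. Using $G(\beta)\le G(\alpha^*)+1$ and (14), we find
$$y\le C\mathcal E(\nu)+C\log(y/\eta)+C\eta y.$$
Taking $\eta$ to be a small constant gives $y\le C\mathcal E(\nu)$. Since $G\le C$, part (i) follows.

**Step 4: proof of (ii).** Let $p=p^{\alpha^*}$. For $\nu=\mu$, the bound on $y$ and (8) give
$$D(\mu\|p)\le\sum_a\log\sigma(\alpha_a^*)+C. \tag{15}$$
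Reveal $X^{R_i}$ first, and then the rest of the table row by row. By (7) and (2), $D(\mu\|p)\ge D(X^{R_i})+\sum_a\log\sigma(\alpha^*_a)-C$. Hence $D(X^{R_i})\le C$.

Finally, obtain $p'$ from $p$ by using $\alpha^*/2$ in column 1. Since $v(t/2,s)\ge v(t,s)$, the upper bound in (3) still holds for $p'$, and so does (7). Thus $D(\mu\|p')\ge\sum_a\log\sigma(\alpha_a^*)-C$. By halving, the normalizing constant of $p'$ is at most $2^d$ times that of $p$. So (15) gives
$$\tfrac12\sum_a\alpha^*_a\,\mathbb E_\mu X_{a1}-d\log2\le D(\mu\|p)-D(\mu\|p')\le C.\qquad\square$$

### 4.4 Nearly invariant functions

**Proposition 10** *Consider a sequence of instances with $m$ rows, each with a function $f:\Omega\to[0,1]$. If $\operatorname{Var}_{ab}f\to0$ for all pairs of rows, then $\operatorname{Var}f\to0$.*

**Proof:** We suppress the index of the sequence and pass to subsequences freely. We write $A\approx B$ if $A-B\to0$ in probability, and $A=O_P(s)$ if $A/s$ is bounded in probability. These bounds may depend on the sequence. Unless we say otherwise, $X$ has law $\mu$.

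Call a random table $Y$ *tame* if $\mu(F)\to0$ implies $\Pr(Y\in F)\to0$. We allow $Y$ to be undefined on some event. We shall use the following rule.

> **(R)** If $\operatorname{Var}_Bf\to0$, and the tame tables $Y,Y'$ agree outside $B$, then $f(Y)\approx f(Y')$ on the event that both are defined.

It holds because $f(Y)\approx E_Bf(Y)=E_Bf(Y')\approx f(Y')$.

**Case 1: some row sum $r_i$ stays bounded.** Apply the induction hypothesis and (E3) with row $i$ fixed, ignoring any empty columns. This gives $f(X)\approx g(X_i)$ for some $g$ with values in $[0,1]$.

Let $\mathcal X$ be the set of integer vectors $0\le x\le c$ with $|x|=r_i$. Choose $x'\in\mathcal X$ uniformly and independently of $X$. We turn row $i$ into $x'$ one unit at a time. Pick a column $j$ where row $i$ is too small, a column $k$ where it is too large, and another row with a positive entry in column $j$. Then change that window by $\pm1$. At most $r_i$ such moves are needed.

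Every intermediate table $Y$ is tame. Indeed, $Y_i$ lies coordinatewise between $X_i$ and $x'$, so $\bar x=X_i+x'-Y_i$ belongs to $\mathcal X$. The pair $(Y,\bar x)$ determines $X_i+x'$. The table $X$ differs from $Y$ only in the at most $2r_i$ columns supporting this vector, and by at most $r_i$ in each entry. So the map $(X,x')\mapsto(Y,\bar x)$ is boundedly many-to-one on $\Omega\times\mathcal X$, and the law of $Y$ is at most a constant times $\mu$.

By (R), $g(X_i)\approx g(x')$. These two variables are independent, so $\operatorname{Var}f\to0$.

**Case 2: all row sums tend to infinity.** Let $\alpha=\alpha^*$ and $p=p^\alpha$ be given by Proposition 9(ii). For $a\le d$, put $\sigma_a(K)=\sigma_{\{j>K\}}(\alpha_a)$ and $\hat\sigma_a=\sigma_a(1)$. By Proposition 9(ii) and (6), for each fixed $j$,
$$\alpha_aX_{a1}=O_P(1),\qquad \frac{c_j+1}{X_{mj}+1}=O_P(1). \tag{16}$$
By (E2), statements of convergence or boundedness in probability that concern a single class $R_i$ pass from $p$ to $\mu$. Splitting a set $U\subseteq\{2,\dots,n\}$ into classes and using Chebyshev's inequality, we get
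$$|X_{a,U}|=\mathbb E_p|X_{a,U}|+O_P(\sigma_U(\alpha_a))\qquad\text{under both $p$ and $\mu$.} \tag{17}$$

**Step 1: two kinds of row.** Let $b_a=r_a-\sum_{j\ge2}\mathbb E_pX_{aj}$, so that $X_{a1}=b_a+O_P(\hat\sigma_a)$. We may assume that $b_a/\hat\sigma_a$ has a limit, possibly infinite, and that $\sigma_a(K)/\hat\sigma_a$ has a limit for each fixed $K$. As $K$ grows, the latter limits decrease to some $\omega_a\ge0$. Call row $a\le d$ *diffuse* if $\omega_a>0$ and $\lim b_a/\hat\sigma_a<\infty$. Otherwise call it *heavy*.

For a diffuse row, $X_{a1}=O_P(\hat\sigma_a)$. Also $r_a\le b_a+C\hat\sigma_a^2$, so $\hat\sigma_a\to\infty$.

For a heavy row, we claim that whenever $K\to\infty$ along the sequence,
$$X_{a1}/\sigma_a(K)\to\infty\quad\text{in probability.} \tag{18}$$
This is clear if $b_a/\hat\sigma_a\to\infty$. If $\omega_a=0$, then $\sigma_a(K)=o(\hat\sigma_a)$, and boundedly many columns carry half of $\hat\sigma_a^2$. So $v(\alpha_a,c_2)$ has order $\hat\sigma_a^2$. By Lemma 6 and (L1), $X_{a2}/\sigma_a(K)\to\infty$ in probability under $p$, and hence under $\mu$. Finally, (5) applied to the transpose of the first two columns shows that $X_{a1}$ stochastically dominates $X_{a2}$ under $\mu$.

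**Step 2: reserves.** Let $K^*\to\infty$ so slowly that $\sigma_a(K^*)\ge\omega_a\hat\sigma_a/2$ for all diffuse rows. The *reserve* of a diffuse row $a$ consists of the cells $(a,j)$ and $(m,j)$ for $j$ in
$$Q_a=\{j\in R_a:j>K^*\}.$$
For $j\ge K^*$ we have $v(\alpha_a,c_j)\le\hat\sigma_a^2/(K^*-1)=o(\hat\sigma_a^2)$. So by (2), $\sum_{j\in Q_a}v(\alpha_a,c_j)$ has order $\hat\sigma_a^2$.

Given the capacities $S_{aj}$ for $j\in Q_a$, let $\mathcal N_a(u)$ count the fillings of the reserve with $|X_{a,Q_a}|=u$. The conditional probability of this sum under $p$ is $q_a(u)\propto e^{-\alpha_au}\mathcal N_a(u)$. Let $\bar u_a=\mathbb E_p|X_{a,Q_a}|$. We claim that, whether the capacities are drawn from $p$ or from $\mu$, every random integer $u=\bar u_a+O_P(\hat\sigma_a)$ satisfies
$$\hat\sigma_aq_a(u)=O_P(1),\qquad\big(\hat\sigma_aq_a(u)\big)^{-1}=O_P(1). \tag{19}$$

Under $p$, halving gives $S_{aj}\ge c_j/2$ with probability at least $2^{-d}$, independently over $j$. By Chebyshev's inequality and Lemma 6, the variance of $q_a$ has order $\hat\sigma_a^2$ with probability tending to 1. The mean of $q_a$ is $\bar u_a+O_P(\hat\sigma_a)$. Both facts pass to $\mu$. The third moments in Lemma 6 give Lyapunov's condition, and (L2) then gives (19).

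**Step 3: forgetting the largest columns.** Let $B_K$ consist of the reserves and all cells in columns $j\le K$. We show that $\operatorname{Var}_{B_K}f\to0$ for each fixed $K$.

For diffuse $a$ and $j\le K$, put $l_{aj}=\min\{1/\alpha_a,c_j,\hat\sigma_a\}$. Then $X_{aj}=O_P(l_{aj})$. For $j=1$ this follows from (16) and Step 1. For $j\ge2$ it holds under $p$ by Lemma 6, and hence under $\mu$.

Fix a small $\delta>0$, and process the diffuse rows in turn. For row $a$, replace each $X_{aj}$ with $j\le K$ by a fresh uniform integer in $[0,\delta l_{aj}]$. Then refill its reserve uniformly, with the sum $u_a'$ that restores the row sum. Row $m$ absorbs all the changes. When every diffuse row has been processed, resample the first $K$ columns uniformly given their margins.

The new reserve sum $u'_a$ differs from the old one, $u_a$, by $O_P(\min\{1/\alpha_a,\hat\sigma_a\})$. By (17) and (19), $\mathcal N_a(u_a)/\mathcal N_a(u_a')=O_P(1)$. In particular, the refill is possible with probability tending to 1. Row $m$ stays non-negative provided that $X_{mj}+1>d\delta c_j$ for all $j\le K$. By (16), the procedure therefore fails with probability at most $\zeta(\delta)+o(1)$, where $\zeta(\delta)\to0$ as $\delta\to0$.

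The intermediate tables are tame. To see this, restrict to the event that $X_{aj}\le Ml_{aj}$ and $\mathcal N_a(u_a)\le M\mathcal N_a(u'_a)$ for all diffuse $a$ and $j\le K$. Its probability is close to 1 when $M$ is large. Sum over the old values of the replaced cells and the old fillings of the reserves. This shows that, on the event, a given table is produced with probability at most
$$\frac1{|\Omega|}\prod_{a\text{ processed}}\Big(M\prod_{j\le K}\frac{Ml_{aj}+1}{\lfloor\delta l_{aj}\rfloor+1}\Big)\le\frac{\big(M(2M/\delta)^K\big)^d}{|\Omega|}.$$
The last resampling preserves $\mu$, so it preserves tameness.

Rule (R) applies to each row step, since only two rows change. It applies to the last step by Theorem 2, used on the first $K$ columns with any empty rows deleted. So when the procedure succeeds, the final table $Y$ has $f(Y)\approx f(X)$.

On the other hand, $Y$ can be built from the entries outside $B_K$ and the fresh randomness alone. These determine the capacities, the sums $u_a'$, and the final margins of the first $K$ columns. Let $\varphi$ be the value of $f$ on the table so built, or 0 if there is none. Then
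$$\operatorname{Var}_{B_K}f\le\mathbb E(f(X)-\varphi)^2\le\zeta(\delta)+o(1).$$
Since $\delta$ is arbitrary, the claim follows.

From now on, let $K\to\infty$ so slowly that $K\le K^*$ and $\operatorname{Var}_{B_K}f\to0$. Let $Z(X)$ be the collection of entries of the first $d$ rows outside $B_K$. Then $f(X)\approx g(Z(X))$ for some $g$ with values in $[0,1]$, which we extend by zero to values of $Z$ that do not occur in $\Omega$.

**Step 4: replacing the other columns.** Draw $Z'$ from the law of $Z$ under $p$, independently of $X$. Build a table $\Psi$ from $X$ as follows.

* Replace $Z(X)$ by $Z'$.
* For each diffuse row $a$, refill the reserve uniformly, with the sum $u'_a$ that restores the row sum.
* For each heavy row $a$, restore the row sum by changing cell $(a,1)$.
* Let row $m$ absorb all the changes.

By (17), $u_a'=\bar u_a+O_P(\hat\sigma_a)$, so (19) applies. For a heavy row, the change in cell $(a,1)$ is $O_P(\sigma_a(K))$. By (18), (16) and $c_1\ge X_{a1}$, this is negligible compared with both $X_{a1}$ and $X_{m1}$. So $\Psi$ is defined with probability tending to 1.

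Let primes refer to the capacities and reserve sums of $\Psi$, and unprimed symbols to those of $X$. The pair $(\Psi,Z(X))$ determines $X$ up to the fillings of its reserves, whose sums $u_a$ it also determines. Hence, for each attainable pair $(\psi,z)$,
$$\Pr(\Psi=\psi,\,Z(X)=z)=\frac{p(Z(\psi))}{|\Omega|}\prod_{a\text{ diffuse}}\frac{\mathcal N_a(u_a)}{\mathcal N'_a(u'_a)}.$$
Let $T=\{j:j>K\}$. The $p$-probability of $X^T$ equals $p(z)\prod_{a\text{ diffuse}}q_a(u_a)/\mathcal N_a(u_a)$. It is also proportional to $\exp(-\sum_a\alpha_a|X_{a,T}|)$. The same holds for $\Psi^T$, and $|\Psi_{a,T}|=|X_{a,T}|$ for diffuse rows. So the displayed probability equals $\mu(\psi)\,p(z)\,\rho$, where
$$\rho=\prod_{a\text{ diffuse}}\frac{q_a(u_a)}{q'_a(u'_a)}\ \prod_{a\text{ heavy}}e^{\alpha_a(|X_{a,T}|-|\Psi_{a,T}|)}.$$
The first product is $O_P(1)$ by (19). So is the second, because (16) and (18) give $\alpha_a\sigma_a(K)\to0$ for heavy rows.

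Thus $\rho=O_P(1)$, and this has two consequences. First, $\Psi$ is tame. Second, events concerning $Z$ whose probability tends to 0 under $p$ also have probability tending to 0 under $\mu$.

**Step 5: conclusion.** Let $J$ be the set of columns in $T$ that contain no reserve cell. Write $Z=(X^J,W)$, so that $W$ lies in the columns $\bigcup_aQ_a$.

Fix $a\le d$. Obtain $Z''$ from $Z'$ by resampling row $a$ in the columns $J$, using the conditional law under $p$. Build $\Psi''$ from $X$ and $Z''$, reusing the reserve fillings of $\Psi$ for all rows other than $a$. Then $\Psi''$ has the same law as $\Psi$, and the two differ only in rows $a$ and $m$. By tameness and (R),
$$g(Z')\approx f(\Psi)\approx f(\Psi'')\approx g(Z'').$$
The variance form of Lemma 7, applied given $W$, now yields $g(Z)\approx\bar g(W)$ under $p$, where $\bar g=\mathbb E_p[g\mid W]$. By Step 4, $f(X)\approx\bar g(W)$ under $\mu$.

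We can repeat Steps 2–5 with the classes $R_{d+a}$ in place of $R_a$, taking $K$ slow enough for both choices. This gives $f(X)\approx\tilde g(\tilde W)$, where $\tilde W$ is part of $X^J$. Evaluating both approximations at the tame table $\Psi$ shows that $\bar g(W)\approx\tilde g(\tilde W)$ under $p$. There the two variables are independent. So $\bar g(W)\approx\mathbb E_p\bar g$ under $p$, and hence under $\mu$. Therefore $\operatorname{Var}f\to0$. $\square$

### 4.5 Proof of Theorem 4

Proposition 9(i) is the hypothesis of Lemma 5 for the operators $E_{am}$. Lemma 5(i) gives a constant $\delta$ such that $\sum_{a<b}\operatorname{Var}_{ab}1_F\ge\mu(F)/4$ whenever $\mu(F)\le\delta$. If $\delta\le\mu(F)\le1/2$, the same sum is at least $\gamma$. Otherwise a sequence of such indicator functions would contradict Proposition 10.

So the row-pair chain has conductance at least $\gamma$. By Cheeger's inequality [18] and (E3),
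$$\operatorname{Var}\sqrt f\le C\sum_{a<b}\operatorname{Var}_{ab}\sqrt f\le C\sum_{a<b}\operatorname{Ent}_{ab}f.$$
Lemma 5(ii) completes the induction. $\square$

## 5 Mixing of the 2×2 chain

We now allow any fixed $m\ge2$. Subsection 5.1 shows that $\mathcal M_{2\times2}$ contracts relative entropy. The initial relative entropy $\log|\Omega|$ depends on $N$, and Subsection 5.2 removes this dependence. Subsection 5.3 completes the proof of Theorem 1.

### 5.1 The comparison

**Theorem 11** *For all $n$, all margins and all densities $f$, we have $\operatorname{Ent}f\le C\sum_w\operatorname{Ent}_wf$. Consequently, each step of $\mathcal M_{2\times2}$ multiplies relative entropy with respect to $\mu$ by at most $1-\gamma/n^2$.*

**Proof:** Fix all rows except $a$ and $b$, and put $s=X_a+X_b$. Row $a$ is then uniform over the integer vectors $0\le x\le s$ with $|x|=r_a$. The metric $\frac12\|x-y\|_1$ on this set is the path metric of single-unit transfers.

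We use the coupling of Dyer and Greenhill [13]. Let $y=x+e_j-e_k$. Resampling columns $\{j,k\}$ can make $x$ and $y$ equal. Resampling two other columns can preserve their difference.

Suppose we resample $\{j,l\}$ with $l\ne k$, and put $u=x_j+x_l$. The new $x_j$ is uniform on $[\max\{0,u-s_l\},\min\{u,s_j\}]$. For $y_j$, each end of this interval is larger by 0 or 1. The quantile coupling gives $y_j-x_j\in\{0,1\}$, so the distance remains 1. The pairs $\{k,l\}$ are symmetric.

By the triangle inequality for $W_\infty$, Theorem 3 applies. It gives $\operatorname{Ent}_{ab}f\le\sum_w\operatorname{Ent}_wf$, the sum being over the windows in rows $a,b$. The first claim now follows from Theorem 4.

If $P$ is the transition matrix, convexity gives
$$\operatorname{Ent}Pf\le\operatorname{Ent}f-\frac1{2L}\sum_w\operatorname{Ent}_wf.$$
Since $P$ is symmetric, this proves the second claim. $\square$

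### 5.2 Removing the table sum

The coupling below is in the spirit of Smith's coupling for the Gibbs sampler on a simplex [22].

**Lemma 12** *Let $0<\epsilon\le1/100$ and $T=\lceil2L\log(mn/\epsilon)\rceil$. From any start, the law of $\mathcal M_{2\times2}$ at time $2T$ is within variation distance $22\epsilon$ of a law $\nu$ with $D(\nu\|\mu)\le(n/\epsilon)^C$.*

**Proof:** Let $X(t)$ be the chain. Put $\delta=\epsilon/T$ and $M_{ij}=\min\{r_i,c_j\}$.

**Phase 1.** An updated entry is uniform on an interval of non-negative integers, whose top end $b$ is at least the old value. Its new value $x$ has $x+1<\delta(b+1)$ with probability at most $\delta$. Except with probability $8\epsilon$, this never happens in the first $2T$ steps.

Suppose that $X_{ij}<M_{ij}/(mn)$. Then the largest entry of row $i$ lies in a column $l\ne j$, and the largest entry of column $j$ lies in a row $k\ne i$. In the window with rows $i,k$ and columns $j,l$, the top end for cell $(i,j)$ is at least $M_{ij}/(mn)$. That window is selected with probability $1/(2L)$.

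So, except with probability $mn(1-1/(2L))^T\le\epsilon$, every cell has either its value or its top end at least $M_{ij}/(mn)$ at one of the first $T$ steps. Altogether, except with probability $9\epsilon$,
$$X_{ij}(t)+1\ge\frac{\delta^{2T}M_{ij}}{mn}\qquad\text{for all $i,j$ and all }T\le t\le2T. \tag{20}$$

**Phase 2.** Let $\theta=\delta^{2T+1}/(2m^2n^2)$. For $a\le d$ and $j\ge2$, let $V^{aj}$ be the matrix with $+1$ at $(a,j)$ and $(m,1)$, with $-1$ at $(a,1)$ and $(m,j)$, and with zeros elsewhere. Let the $\xi_{aj}$ be uniform integers in $[0,\theta M_{aj}]$, independent of each other and of the chain. Put $\Delta=\sum_{a,j}\xi_{aj}V^{aj}$. Let $\Delta(t)$ be the part of this sum whose windows have been selected during steps $T+1,\dots,t$.

Row $m$ and column 1 have the largest sums, so every partial sum $\Delta'$ has $|\Delta'_{ij}|\le mn\theta M_{ij}$. Under (20), this is at most $\delta(X_{ij}(t)+1)/2$. Since $\Delta'_{ij}$ is an integer, we get $|\Delta'_{ij}|\le\delta X_{ij}(t)$, even when $X_{ij}(t)=0$.

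Run a second copy $Y$ of the chain. It equals $X$ up to time $T$, and uses the same windows and idle steps afterwards. We try to maintain $Y(t)=X(t)+\Delta(t)$.

Suppose this holds at time $t$, together with the inequalities (20) for that time. Let $V$ be the $\pm1$ pattern of the next window. Then $X(t+1)=X(t)+kV$, with $k$ uniform on $[-A,B]$, where $A$ and $B$ are the minima of $X(t)$ on the two diagonals of the window.

The difference $\Delta(t+1)-\Delta(t)$ is a multiple of $V$. So $Y(t+1)=X(t)+\Delta(t+1)+k'V$, with $k'$ uniform on $[-A',B']$, where $A'$ and $B'$ are the corresponding minima of $X(t)+\Delta(t+1)$. We have $|A'-A|\le\delta A$ and $|B'-B|\le\delta B$. Hence we can make $k=k'$ except with probability $\delta$.

These failures have total probability at most $T\delta=\epsilon$. Also $\Delta(2T)=\Delta$ except with probability $\epsilon$. Thus $Y(2T)=X(2T)+\Delta$ except with probability $11\epsilon$.

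Since $|\Omega|\le\prod_{a\le d,\,j\ge2}(M_{aj}+1)$, the matrix $X(2T)+\Delta$ takes any given value with probability at most
$$\prod_{a\le d,\ j\ge2}\frac1{\lfloor\theta M_{aj}\rfloor+1}\le\frac{(2/\theta)^{mn}}{|\Omega|}.$$
Let $\nu$ be its law conditioned on lying in $\Omega$, an event of probability at least $1-11\epsilon$. Then $\nu$ is within $22\epsilon$ of the law of $Y(2T)$, and
$$D(\nu\|\mu)\le\log2+mn\log(2/\theta)\le(n/\epsilon)^C.\qquad\square$$

### 5.3 Finishing up

**Proof of Theorem 1(i):** Apply Lemma 12 with $\epsilon/100$ in place of $\epsilon$. This uses $O(n^2\log(n/\epsilon))$ steps. By Theorem 11, another $Cn^2\log(n/\epsilon)$ steps reduce the relative entropy of $\nu$ below $\epsilon^2/2$. By Pinsker's inequality, the chain is then within $22\epsilon/100+\epsilon/2<\epsilon$ of $\mu$. $\square$

**Proof of Theorem 1(ii):** We use Wilson's eigenfunction method (see [18]). Take $r_i=n$ for all $i$, $c_j=1$ for $j\ge2$, and $c_1=mn-n+1$. A table is then an arbitrary assignment of the $n-1$ unit columns to rows.

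Let $k$ count the unit columns assigned to row $m$. Only windows containing column 1 can change $k$. In one step, $k$ falls by 1 with probability $k(m-1)/(4L)$, and rises by 1 with probability $(n-1-k)/(4L)$. So $\Phi=k-(n-1)/m$ is an eigenfunction with eigenvalue $1-\kappa$, where $\kappa=m/(4L)\le1/2$ has order $n^{-2}$.

Start with $k=n-1$. Then $\mathbb E\Phi_t\ge(1-\kappa)^t(n-1)/2$. The function $\Phi$ has mean 0 under $\mu$ and ranges over an interval of length $n-1$. So the variation distance at time $t$ is at least $(1-\kappa)^t/2$, and
$$\tau(\epsilon)\ge\gamma n^2\log\frac1{2\epsilon}.$$

Moreover $\operatorname{Var}\Phi_{t+1}\le(1-\kappa)\operatorname{Var}\Phi_t+\kappa n$. Hence the variance of $\Phi$ is at most $n$ at all times, and also under $\mu$. By Chebyshev's inequality, the variation distance is at least $1/2$ as long as $\mathbb E\Phi_t\ge4\sqrt n$. For large $n$ this gives $\tau(1/4)\ge\gamma n^2\log n$. The two bounds together prove (ii), the first being sufficient when $n$ is bounded. $\square$
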